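\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lr}{\mathcal{L}_\rho}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\dK}{d_{-\K}}

\title{\bf On the learning rates tolerated by inexact augmented Lagrangian
schemes for convex problems with misspecified constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the constant-penalty augmented Lagrangian scheme of Ahmadi, Aybat
and Shanbhag, whose $k$th iteration replaces an unknown parameter $\theta^*$
by an estimate with error at most $\tau_k$. We bound suboptimality and
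infeasibility for arbitrary errors, without linearly convergent learning,
pseudo-Lipschitz stability, or a Slater point. For nonincreasing $\tau_k$,
the averaged iterates converge on every compact instance if and only if
$\tau_k=o(k^{-1/2})$, and the iterates themselves do so if and only if
$\tau_k=\Oh(k^{-3/4})$.
\end{abstract}

\section{Introduction}
Consider the parametrized convex program
\begin{equation}\tag{$\mathcal C(\theta^*)$}
\min_{x\in X}\ f(x;\theta^*)\quad\mbox{subject to}\quad h(x;\theta^*)\preceq 0,
\end{equation}
where $X\subseteq\R^n$, and $y\preceq w$ means that $w-y$ lies in a closed
convex cone $\K\subseteq\R^m$. Let $\mathcal X^*$ be its solution set and
$f^*$ its optimal value. When $\theta^*$ is not known, robust and stochastic
models replace it by a set or a distribution. In the {\it misspecified}
model, $\theta^*$ is instead a fixed vector, and a separate learning process
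reveals estimates $\theta_0,\theta_1,\ldots\in\Theta$ while the optimization
is under way. The aim is to drive the distance $d_{\mathcal X^*}(x_k)$ to zero
using only the estimates seen so far.

Ahmadi, Aybat and Shanbhag~\cite{AAS} introduced an inexact augmented
Lagrangian (AL) scheme for this purpose. For averaged iterates they proved
dual suboptimality $\Oh(1/k)$, infeasibility $\Oh(1/\sqrt k)$, and an
objective error between $-\Oh(1/\sqrt k)$ and $\Oh(1/k)$. Their hypotheses
include affine constraints, compact $X$, Lagrangian minimizers that are
pseudo-Lipschitz in $\theta$, subproblem tolerances with
$\sum_k\sqrt{\alpha_k}<\infty$, and {\it linear} convergence of
$\{\theta_k\}$. The extended version~\cite{AAS2} adds conic constraints,
increasing penalties and counts of inner iterations. Misspecified saddle point
problems are studied in~\cite{AH}. Recently, Dey et al.~\cite{Dey} obtained
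ergodic $\Oh(1/k)$ rates for a single-loop AL method for variational
inequalities with nonlinear misspecified constraints. They assume Slater's
condition and $\sum_k(k+1)^2\|\theta_k-\theta^*\|^2<\infty$. The analyses
in~\cite{AAS,AAS2,Dey} all use summable learning errors to keep the
multipliers bounded. Estimates built from streaming data typically converge
more slowly than that.

When $\theta^*$ is known, the theory goes back to Rockafellar~\cite{Rock}.
Ergodic $\Oh(1/k)$ rates appear in~\cite{Xu}, and nonergodic rates
in~\cite{LLM,ACT}. For linear inverse problems with one {\it fixed}
right-hand side error of size $\delta$, the AL method is known to regularize
when stopped at an index $k\to\infty$ with $k\delta^2\to0$~\cite{FS,FLR}.
That condition is the precedent for the exponent $1/2$ below.

In this paper, we leave the scheme of~\cite{AAS} unchanged and determine how
slowly $\theta^*$ may be learnt. Let $\|\theta_k-\theta^*\|\le\tau_k$. Our
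contributions are the following.
\begin{enumerate}
\item[(i)] We give rate statements for arbitrary $\{\tau_k\}$ and
$\{\alpha_k\}$, for averaged and for last iterates. The constraints may be
nonlinear and the multipliers may diverge. Under the hypotheses of~\cite{AAS},
both of its $\Oh(1/\sqrt k)$ bounds become $\Oh(1/k)$.
\item[(ii)] We find the exact learning thresholds: $\tau_k=o(k^{-1/2})$ for
the averages and $\tau_k=\Oh(k^{-3/4})$ for the iterates
(Theorem~\ref{thm:main}). The exponents of our suboptimality bounds between
these thresholds and $\tau_k=1/k$ are also sharp.
\item[(iii)] We identify the role of the customary hypotheses. The
pseudo-Lipschitz condition lowers the exponent $3/4$ to $1/2$ and no further,
and Slater's condition removes both thresholds.
\end{enumerate}
The order $1/k$ under fast learning is familiar (cf.~\cite{AAS2,Dey,Xu}). To
our knowledge, the bounds for nonsummable learning errors and the thresholds
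are new. Section~\ref{sec:pre} contains preliminaries,
Section~\ref{sec:rate} the rate statements and lower bounds, and
Section~\ref{sec:con} concluding remarks.

\section{Preliminaries}\label{sec:pre}
We abbreviate $f(x)\triangleq f(x;\theta^*)$ and $h(x)\triangleq h(x;\theta^*)$.
Infeasibility is measured by $\dK(h(x))$, where
$\dK(y)=\min\{\|w\|:y\preceq w\}$. Let $\K^*$ be the dual cone, and define
\[
\G(\theta)\triangleq\{(x,w)\in X\times\R^m:\ h(x;\theta)\preceq w\}.
\]
For $\rho>0$, the augmented Lagrangian and its dual function are
\begin{equation}\label{eq:AL}
\Lr(x,\lambda;\theta)\triangleq\min_{w\succeq h(x;\theta)}
\left\{f(x;\theta)+\lambda^\top w+\tfrac\rho2\|w\|^2\right\},\qquad
g_\rho(\lambda;\theta)\triangleq\inf_{x\in X}\Lr(x,\lambda;\theta).
\end{equation}
By Moreau's decomposition, the minimizing $w$ is
$\rho^{-1}(\Pi_{\K^*}(\lambda+\rho h(x;\theta))-\lambda)
=\nabla_\lambda\Lr(x,\lambda;\theta)$. The following assumption is in force
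throughout.

\begin{assumption}\label{as:1}
\leavevmode
\begin{enumerate}
\item[(i)] $X$ is convex. For each $\theta\in\Theta$, the function
$f(\cdot;\theta):X\to\R$ is convex and $h(\cdot;\theta)$ is $\K$-convex, so
that $\G(\theta)$ is convex.
\item[(ii)] $\theta^*\in\Theta$, and for all $x\in X$ and $\theta\in\Theta$,
$|f(x;\theta)-f(x)|\le L_f\|\theta-\theta^*\|$ and
$\|h(x;\theta)-h(x)\|\le L_h\|\theta-\theta^*\|$.
\item[(iii)] There are a solution $x^*\in\mathcal X^*$ and a dual solution
$\lambda^*$, i.e., $\lambda^*\in\K^*$ and
$f(x)+(\lambda^*)^\top h(x)\ge f^*$ for all $x\in X$.
\end{enumerate}
\end{assumption}
Part (iii) implies that
\begin{equation}\label{eq:low}
f(x)-f^*\ge-\|\lambda^*\|\,\dK(h(x))\qquad\mbox{for all }x\in X.
\end{equation}
For $\K=\R^m_+$, the following is the scheme of~\cite{AAS}.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 1} (misspecified inexact AL scheme). Fix $\rho>0$ and
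set $\lambda_0=0$. For $k=0,1,\ldots$
\begin{enumerate}
\item[(1)] choose $x_k\in X$ with
$\Lr(x_k,\lambda_k;\theta_k)\le g_\rho(\lambda_k;\theta_k)+\alpha_k$;
\item[(2)] set $u_k=\nabla_\lambda\Lr(x_k,\lambda_k;\theta_k)$ and
$\lambda_{k+1}=\lambda_k+\rho u_k$.
\end{enumerate}
\hrule\medskip

A {\it run} is any execution of Algorithm~1 with
$\|\theta_k-\theta^*\|\le\tau_k$ for all $k$. It is {\it exact} if every
subproblem is solved exactly. The scheme does not know $\{\tau_k\}$. Since
$(x_k,u_k)\in\G(\theta_k)$, the vector
$\Delta_k\triangleq h(x_k)-h(x_k;\theta_k)$ satisfies
\begin{equation}\label{eq:Delta}
(x_k,u_k+\Delta_k)\in\G(\theta^*),\qquad\|\Delta_k\|\le L_h\tau_k.
\end{equation}
We track the values
\begin{equation}\label{eq:v}
v_k\triangleq f(x_k)+\lambda_k^\top u_k+\tfrac\rho2\|u_k\|^2
=f(x_k)+\tfrac1{2\rho}\left(\|\lambda_{k+1}\|^2-\|\lambda_k\|^2\right).
\end{equation}
The next lemma treats misspecification as an error in function values, in the
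spirit of the inexact oracles of~\cite{DGN}. For this reason no stability of
minimizers is needed.

\begin{lemma}[{\bf One-step inequality}]\label{lem:one}
Let $k\ge0$, $x\in X$, $w\in\R^m$ and $\eta\ge\dK(h(x)-w)$. Then
\[
v_k+\tfrac{3\rho}8\|u_k-w\|^2\le
f(x)+\lambda_k^\top w+\tfrac\rho2\|w\|^2+\beta_k(\eta),
\]
where $\beta_k(\eta)\triangleq8\alpha_k+2L_f\tau_k
+\|\lambda_{k+1}\|(L_h\tau_k+\eta)+\tfrac\rho8(L_h\tau_k+\eta)^2$.
\end{lemma}
\begin{proof}
There is $w'$ with $(x,w')\in\G(\theta_k)$ and $\|w'-w\|\le L_h\tau_k+\eta$.
By Step~1, $(x_k,u_k)$ minimizes the expression in braces in~\eqref{eq:AL},
with $(\lambda,\theta)=(\lambda_k,\theta_k)$, over $\G(\theta_k)$ to within
$\alpha_k$. Compare it with $\frac78(x_k,u_k)+\frac18(x,w')$, use convexity of
$f(\cdot;\theta_k)$, and multiply by $8$. This gives
\[
f(x_k;\theta_k)+\lambda_{k+1}^\top(u_k-w')\le
f(x;\theta_k)+\tfrac\rho{16}\|u_k-w'\|^2+8\alpha_k.
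\]
By Assumption~\ref{as:1}(ii) and
$\|u_k-w'\|^2\le2\|u_k-w\|^2+2\|w-w'\|^2$, it follows that
\[
f(x_k)+\lambda_{k+1}^\top(u_k-w)\le f(x)+\tfrac\rho8\|u_k-w\|^2+\beta_k(\eta).
\]
Now add $\lambda_k^\top w+\frac\rho2\|w\|^2$ to both sides. The left side
becomes $v_k+\frac\rho2\|u_k-w\|^2$.
\end{proof}

Write $\beta_k\triangleq\beta_k(0)$. By \eqref{eq:Delta} and
Assumption~\ref{as:1}(iii),
$f(x_k)\ge f^*-(\lambda^*)^\top u_k-L_h\|\lambda^*\|\tau_k$. This bound,
\eqref{eq:v}, and Lemma~\ref{lem:one} at $(x,w)=(x^*,0)$ give
\begin{equation}\label{eq:sand}
\frac{\|\lambda_{k+1}-\lambda^*\|^2-\|\lambda_k-\lambda^*\|^2}{2\rho}
-L_h\|\lambda^*\|\tau_k\ \le\ v_k-f^*\ \le\ \beta_k-\tfrac{3\rho}8\|u_k\|^2.
\end{equation}
Our bounds are expressed through
\[
S_k\triangleq\sum_{i=0}^k\tau_i,\qquad A_k\triangleq\sum_{i=0}^k\alpha_i,\qquad
R_k\triangleq1+S_k+\sqrt{A_k},\qquad E_k\triangleq1+A_k+R_kS_k.
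\]
Note that $E_k\le R_k^2\le3E_k$. Unless stated otherwise, $C$ denotes a
constant that depends only on $\rho$, $L_f$, $L_h$ and $\|\lambda^*\|$, and
may change from line to line. As in~\cite{AAS}, we set
$\bar x_k\triangleq\frac1{k+1}\sum_{i=0}^kx_i$ and
$\bar\lambda_k\triangleq\frac1k\sum_{i=1}^k\lambda_i$.

\section{Rate of convergence analysis}\label{sec:rate}
We treat the multipliers first, then the averages, then the last iterate. The
section ends with the lower bounds and the thresholds.

\begin{theorem}[{\bf Growth of $\{\lambda_k\}$}]\label{thm:growth}
For every run and all $k\ge0$,
\begin{equation}\label{eq:growth}
\max_{i\le k+1}\|\lambda_i\|\le CR_k,\qquad
\sum_{i=0}^k\left(\beta_i+\|u_i\|^2\right)\le CE_k.
\end{equation}
If $\tau_k\to0$, $\alpha_k\to0$, and Slater's condition holds in the form
$0\in\operatorname{int}(h(X)+\K)$, then $\{\lambda_k\}$ is bounded.
\end{theorem}
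\begin{proof}
Let $M=\max_{i\le k+1}\|\lambda_i\|$. Summing~\eqref{eq:sand} gives, for every
$j\le k$,
\begin{equation}\label{eq:sum}
\tfrac1{2\rho}\|\lambda_{j+1}-\lambda^*\|^2+\tfrac{3\rho}8\sum_{i=0}^j\|u_i\|^2
\le\tfrac1{2\rho}\|\lambda^*\|^2+L_h\|\lambda^*\|S_k+\sum_{i=0}^k\beta_i.
\end{equation}
Moreover, $\sum_{i\le k}\beta_i\le C\big(A_k+(1+M+\max_{i\le k}\tau_i)S_k\big)$.
Hence $M^2\le C(R_k^2+R_kM)$, so $M\le CR_k$. It follows that
$\sum_{i\le k}\beta_i\le CE_k$, and \eqref{eq:sum} then bounds
$\sum_{i\le k}\|u_i\|^2$.

Under Slater's condition, $0$ is interior to a simplex with vertices in
$h(X)+\K$. By convexity, there are $\nu>0$ and $V$ such that every $w$ with
$\|w\|\le\nu$ admits an $x$ with $(x,w)\in\G(\theta^*)$ and $f(x)\le V$. Apply
Lemma~\ref{lem:one} to such a pair with $\lambda_k^\top w=-\nu\|\lambda_k\|$,
and use the left inequality in~\eqref{eq:sand}. With
$y_k=\|\lambda_k-\lambda^*\|$, we obtain
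\[
(y_{k+1}-\rho L_h\tau_k)^2\le(y_k-\rho\nu)^2+V'
\]
for some $V'\ge0$ independent of $k$. For large $k$, this gives
$y_{k+1}\le\rho\nu/2+\sqrt{(y_k-\rho\nu)^2+V'}$. The right side is at most
$y_k$ when $y_k$ exceeds a fixed level, and it is bounded otherwise.
\end{proof}

\begin{theorem}[{\bf Bound on dual suboptimality}]\label{thm:dual}
For every run and all $k\ge1$,
\[
0\le f^*-g_\rho(\bar\lambda_k;\theta^*)\le CE_k/k.
\]
\end{theorem}
\begin{proof}
Since $(x^*,0)\in\G(\theta^*)$, we have $g_\rho(\cdot;\theta^*)\le f^*$. Taking
the infimum over $(x,w)\in\G(\theta^*)$ in Lemma~\ref{lem:one} gives
$g_\rho(\lambda_i;\theta^*)\ge v_i-\beta_i$. Therefore, by \eqref{eq:sand} and
\eqref{eq:growth},
\begin{equation}\label{eq:dualsum}
\sum_{i=0}^k\big(f^*-g_\rho(\lambda_i;\theta^*)\big)\le
\tfrac1{2\rho}\|\lambda^*\|^2+L_h\|\lambda^*\|S_k+\sum_{i=0}^k\beta_i\le CE_k.
\end{equation}
Drop the term $i=0$ and use concavity of $g_\rho(\cdot;\theta^*)$.
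\end{proof}

\begin{theorem}[{\bf Bounds on primal infeasibility and suboptimality}]
\label{thm:avg}
For every run and all $k\ge0$,
\[
\dK(h(\bar x_k))\le\frac{C(R_k+S_k)}{k+1},\qquad
-\frac{C(R_k+S_k)}{k+1}\le f(\bar x_k)-f^*\le\frac{CE_k}{k+1}.
\]
If $\sum_k(\tau_k+\alpha_k)<\infty$, these bounds are $\Oh(1/k)$. In that case
$\{\lambda_k\}$ converges to a dual solution, and
$\tilde x_k\triangleq\frac1k\sum_{i=k}^{2k-1}x_i$ satisfies
$\dK(h(\tilde x_k))+|f(\tilde x_k)-f^*|=o(1/k)$.
\end{theorem}
\begin{proof}
Let $\hat x$ be the average of $x_a,\ldots,x_{b-1}$. Since
$\sum_{i=a}^{b-1}u_i=(\lambda_b-\lambda_a)/\rho$, convexity together with
\eqref{eq:Delta}, \eqref{eq:v} and \eqref{eq:sand} yields
\begin{equation}\label{eq:window}
\begin{aligned}
(b-a)\,\dK(h(\hat x))&\le\tfrac1\rho\|\lambda_b-\lambda_a\|
+L_h\sum_{i=a}^{b-1}\tau_i,\\
(b-a)\,(f(\hat x)-f^*)&\le\tfrac1{2\rho}\left(\|\lambda_a\|^2-\|\lambda_b\|^2\right)
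+\sum_{i=a}^{b-1}\beta_i.
\end{aligned}
\end{equation}
Taking $(a,b)=(0,k+1)$ and using \eqref{eq:growth} and \eqref{eq:low} proves the
displayed bounds.

Now let the errors be summable. Then $\{\lambda_k\}$ is bounded,
$\sum_k\beta_k<\infty$, and $g_\rho(\lambda_k;\theta^*)\to f^*$ by
\eqref{eq:dualsum}. A cluster point $\hat\lambda\in\K^*$ therefore satisfies
$f(x)+\hat\lambda^\top w+\frac\rho2\|w\|^2\ge f^*$ on $\G(\theta^*)$. Apply this
at $(1-s)(x^*,0)+s(x,w)$, use convexity, and let $s\downarrow0$. We get
$f(x)+\hat\lambda^\top w\ge f^*$, so $\hat\lambda$ is a dual solution. By
\eqref{eq:sand} with $\lambda^*=\hat\lambda$, the increases of
$\|\lambda_k-\hat\lambda\|^2$ are summable. Hence $\lambda_k\to\hat\lambda$.
Both right sides in \eqref{eq:window} then tend to zero for $(a,b)=(k,2k)$, and
\eqref{eq:low} completes the proof.
\end{proof}

We turn to the last iterate, which requires a bound on the single vector
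$u_k$. Comparing with recent iterates over nested windows is a device from the
analysis of subgradient methods~\cite{SZ,ZG}. Here we compare with both ends
of each window. The resulting weights $1/n^2$ are summable, so no logarithm is
lost. This matters at the threshold.

\begin{lemma}[{\bf Bound on the last step}]\label{lem:last}
Let $1\le N\le k$. Suppose that real numbers $\phi_i$ and
$\epsilon_1,\ldots,\epsilon_N\ge0$ satisfy
\begin{equation}\label{eq:pair}
\phi_i+\tfrac{3\rho}8\|u_i-u_j\|^2\le
\phi_j+u_j^\top(\lambda_i-\lambda_j)+\epsilon_n
\end{equation}
for all $1\le n\le N$ and $i,j\in\{k-n,\ldots,k\}$. Let
$U_n\triangleq\rho\sum_{j=k-n}^{k-1}\|u_j\|^2$. Then
\[
\rho\|u_k\|^2\le480\sum_{n=1}^N\frac{\epsilon_n}{n^2}+\frac{80\epsilon_N}N
+\frac{40}{N^2}\left(\frac{\|\lambda_k-\lambda_{k-N}\|^2}\rho+U_N\right).
\]
\end{lemma}
\begin{proof}
Put $D_j=\phi_k-\phi_j$ and $F_n=\sum_{j=k-n}^{k-1}D_j$. Fix $n$ and let
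$a=k-n$. For $a\le j<k$, inequality~\eqref{eq:pair} for the pair $(j,j+1)$ gives
\[
\phi_{j+1}-\phi_j+\epsilon_n\ge
\tfrac{3\rho}8\|u_j-u_{j+1}\|^2+\rho u_j^\top u_{j+1}
\ge\tfrac\rho4\left(\|u_j\|^2+\|u_{j+1}\|^2\right).
\]
Summing over $j$, and separately taking $n=1$, we get
\begin{equation}\label{eq:U}
U_n\le4(D_a+n\epsilon_n),\qquad\rho\|u_k\|^2\le4(F_1+\epsilon_1).
\end{equation}
By Step~2, for any $\mu\in\R^m$,
\[
\sum_{j=a}^{k-1}u_j^\top(\mu-\lambda_j)
=\tfrac1{2\rho}\left(\|\lambda_a-\mu\|^2-\|\lambda_k-\mu\|^2\right)+\tfrac12U_n.
\]
Summing \eqref{eq:pair} over $j=a,\ldots,k-1$, first with $i=k$ and then with
$i=a$, therefore yields
\begin{align}
F_n&\le\tfrac1{2\rho}\|\lambda_k-\lambda_a\|^2+\tfrac12U_n+n\epsilon_n,
\label{eq:F}\\
F_n-nD_a&\le-\tfrac1{2\rho}\|\lambda_k-\lambda_a\|^2+\tfrac12U_n+n\epsilon_n.
\notag
\end{align}
Adding these and using \eqref{eq:U} gives $2F_n\le(n+4)D_a+6n\epsilon_n$. For
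$n\ge2$ we have $D_a=F_n-F_{n-1}$, so
$(n+4)F_{n-1}\le(n+2)F_n+6n\epsilon_n$. Consequently,
\[
\frac{F_{n-1}}{(n+2)(n+3)}\le\frac{F_n}{(n+3)(n+4)}+\frac{6\epsilon_n}{n^2}.
\]
Telescoping gives
$\frac{F_1}{20}\le\frac{F_N}{(N+3)(N+4)}+6\sum_{n=2}^N\epsilon_n/n^2$. Bound
$F_N$ by \eqref{eq:F} and substitute into the second inequality of \eqref{eq:U}.
\end{proof}

\begin{theorem}[{\bf Bounds for the last iterate}]\label{thm:last}
For $k\ge2$, define $\sigma_k>0$ by
\[
\sigma_k^2\triangleq\frac{E_k}{k^2}+\max_{k/2\le i\le k}(\alpha_i+R_k\tau_i).
\]
Then every run satisfies
\[
\dK(h(x_k))\le C\sigma_k,\qquad-C\sigma_k\le f(x_k)-f^*\le CR_k\sigma_k.
\]
If $R_k\to\infty$ and $\sigma_k\to0$, then $|f(x_k)-f^*|=o(R_k\sigma_k)$.
\end{theorem}
\begin{proof}
Let $N=\lfloor k/2\rfloor$ and $i,j\in\{k-N,\ldots,k\}$. By \eqref{eq:Delta}, we
may apply Lemma~\ref{lem:one} at iteration $i$ with
$(x,w,\eta)=(x_j,u_j,L_h\tau_j)$. This gives
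\[
v_i+\tfrac{3\rho}8\|u_i-u_j\|^2\le
v_j+u_j^\top(\lambda_i-\lambda_j)+\beta_i(L_h\tau_j).
\]
Since $\|\lambda_{i+1}\|$, $\tau_i$ and $\tau_j$ are at most $CR_k$, we have
$\beta_i(L_h\tau_j)\le C\sigma_k^2$. Thus \eqref{eq:pair} holds with
$\phi_i=v_i$ and $\epsilon_n=C\sigma_k^2$. Lemma~\ref{lem:last},
\eqref{eq:growth} and $R_k^2\le3E_k$ now give $\|u_k\|\le C\sigma_k$. Also
$\tau_k^2\le CR_k\tau_k\le C\sigma_k^2$. The infeasibility bound follows from
\eqref{eq:Delta}, and the lower bound from \eqref{eq:low}. By \eqref{eq:v} and
\eqref{eq:sand},
\begin{equation}\label{eq:gap}
f(x_k)-f^*\le\beta_k-\lambda_k^\top u_k.
\end{equation}
This proves the upper bound, because $\beta_k\le C\sigma_k^2$ and
$\sigma_k\le CR_k$.

For the last claim, take any subsequence along which $\lambda_k/R_k\to\mu$ and
$u_k/\sigma_k\to z$. Both sequences are bounded, so by \eqref{eq:gap} it
suffices to show that $\mu^\top z\ge0$. The bounds just proved give
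$v_k\ge f^*-CR_k\sigma_k$. Fix $(x,w)\in\G(\theta^*)$, divide the inequality of
Lemma~\ref{lem:one} by $R_k$, and pass to the limit. We obtain
$\mu^\top w\ge0$. By \eqref{eq:Delta}, this applies to $w=u_k+\Delta_k$ for
every $k$. Hence $\mu^\top u_k\ge-C\tau_k\ge-C\sigma_k^2$. Dividing by
$\sigma_k$ gives $\mu^\top z\ge0$.
\end{proof}

\noindent{\bf Remark 1:} Let $\tau_k=\Oh(k^{-p})$ and $\alpha_k=\Oh(k^{1-2p})$
with $\frac12<p<1$. Both sequences are only upper bounds, so we may replace
them by positive multiples of $(k+1)^{-p}$ and $(k+1)^{1-2p}$. Then $R_k$ has
order $k^{1-p}$ and $\sigma_k$ has order $k^{1/2-p}$. Thus
\begin{equation}\label{eq:rates}
\begin{aligned}
\dK(h(\bar x_k))&=\Oh(k^{-p}),&\qquad|f(\bar x_k)-f^*|&=\Oh(k^{1-2p}),\\
\dK(h(x_k))&=\Oh(k^{1/2-p}),&|f(x_k)-f^*|&=o(k^{3/2-2p}).
\end{aligned}
\end{equation}

\noindent{\bf Remark 2:} The proofs of the remaining bounds use only three
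properties of $R_k\ge1$: the first bound in \eqref{eq:growth}, the inequality
$R_k^2\le3E_k$, and $\max_{i\le k}(\tau_i+\sqrt{\alpha_i})\le CR_k$. In the
Slater case of Theorem~\ref{thm:growth}, all three hold with $R_k$ replaced by
$1$, also in $E_k$ and $\sigma_k$, and with $C$ depending on the run. The errors
of $\bar x_k$ are then $\Oh((1+S_k+A_k)/k)$, and those of $x_k$ tend to zero,
however slowly $\tau_k$ and $\alpha_k$ vanish.
\medskip

Next, we return to the setting of~\cite{AAS}. We call an instance {\it stable}
if $\K=\R^m_+$ and it also satisfies~\cite[Assumption~1]{AAS2}. That is, $X$
and $\Theta$ are compact and convex, $f$ is uniformly Lipschitz in $\theta$,
$h$ is affine in $x$ with coefficients Lipschitz in $\theta$, and the set of
minimizers of $f(\cdot;\theta)+\lambda^\top h(\cdot;\theta)$ over $X$ is
Lipschitz in $\theta$ for the Hausdorff distance, uniformly in $\lambda\ge0$.
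By~\cite[Lemma~2.1 and Proposition~2.4]{AAS2}, the function
$g\triangleq g_\rho(\cdot;\theta^*)$ is then concave with $(1/\rho)$-Lipschitz
gradient on $\R^m$, and for some constant $\kappa$,
\begin{equation}\label{eq:stable}
\|u_k-\nabla g(\lambda_k)\|\le\sqrt{2\alpha_k/\rho}+\kappa\tau_k.
\end{equation}

\begin{proposition}[{\bf Stable instances}]\label{prop:stable}
On a stable instance, let $\tau_k=\Oh(k^{-p})$ and $\alpha_k=\Oh(k^{-2p})$ with
$\frac12<p<1$. Then $\dK(h(x_k))=\Oh(k^{-p}\log k)$ and
$|f(x_k)-f^*|=\Oh(k^{1-2p}\log k)$.
\end{proposition}
\begin{proof}
Here $C$ may also depend on $\kappa$ and on the two sequences. Fix $k\ge2$, and
let $N=\lfloor k/2\rfloor$ and $H_k=\max_{k/2\le i\le k}\|u_i\|$. On this
window, the right side of \eqref{eq:stable} is at most $\eta=Ck^{-p}$. By
\cite[Theorem~2.1.5]{Nes},
\[
g(\lambda_i)+\tfrac\rho2\|\nabla g(\lambda_i)-\nabla g(\lambda_j)\|^2\le
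g(\lambda_j)+\nabla g(\lambda_j)^\top(\lambda_i-\lambda_j).
\]
For $i,j\in\{k-n,\ldots,k\}$ with $n\le N$, we have
$\|\lambda_i-\lambda_j\|\le\rho nH_k$ and
$\|u_i-u_j\|^2\le\frac43\|\nabla g(\lambda_i)-\nabla g(\lambda_j)\|^2+16\eta^2$.
So \eqref{eq:pair} holds with $\phi_i=g(\lambda_i)$ and
$\epsilon_n=\rho\eta nH_k+6\rho\eta^2$. Since $E_k=\Oh(k^{2-2p})$,
Lemma~\ref{lem:last} and \eqref{eq:growth} give
\[
\|u_k\|^2\le C\left(k^{-p}H_k\log k+k^{-2p}\right).
\]
The numbers $\gamma_k=k^p\|u_k\|/\log(k+1)$ therefore satisfy
$\gamma_k^2\le C(1+\max_{1\le i\le k}\gamma_i)$, and so they are bounded. The
claims follow from \eqref{eq:Delta}, \eqref{eq:low} and \eqref{eq:gap}, since
$\|\lambda_k\|=\Oh(k^{1-p})$ and $\beta_k=\Oh(k^{1-2p})$.
\end{proof}

We now derive the lower bounds. From here on, $\{\tau_k\}$ is positive and
nonincreasing, with limit zero. Every instance below has compact $X$ and
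$\Theta$, affine $f$ and $h(\cdot;\theta)$, $\K=\R^m_+$, $\theta^*=0$, $f^*=0$
and $\lambda^*=0$.

\begin{proposition}[{\bf Lower bound for the averages}]\label{prop:lbavg}
Let $X=[0,1]$, $f(x;\theta)=\gamma(1-x)$ with $\gamma>0$, and
$h(x;\theta)=\theta x$, so that $\mathcal X^*=\{1\}$. If
$\theta_i\ge\delta>0$ for $a\le i\le k$ and these subproblems are solved
exactly, then $\sum_{i=a}^kx_i\le\gamma/(\rho\delta^2)$.
\end{proposition}
\begin{proof}
On this window, $\lambda_{i+1}=\lambda_i+\rho\theta_ix_i$. If the sum is
positive, let $j$ be the last index in the window with $x_j>0$. The derivative
of $\Lr(\cdot,\lambda_j;\theta_j)$ at $x_j$ is $-\gamma+\theta_j\lambda_{j+1}$,
and optimality makes it nonpositive. Hence
$\rho\delta\sum_{i=a}^kx_i\le\lambda_{j+1}\le\gamma/\delta$.
\end{proof}

For a given $k$, the choices $\theta_i=\tau_i$ and
$\gamma=\rho(k+1)\tau_k^2/2$ yield $f(\bar x_k)-f^*\ge\rho(k+1)\tau_k^2/4$. The
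constants $L_f=0$, $L_h=1$ and $\lambda^*=0$ do not depend on $\gamma$. So the
worst-case order $k^{1-2p}$ in \eqref{eq:rates} is attained at every $k$.

The next construction uses the learning errors to move the multiplier far out
along an unbounded set of dual solutions, and slightly outside that set. When
the true parameter is then supplied, the step back is produced by a poor primal
point.

\begin{proposition}[{\bf Lower bound for the last iterate}]\label{prop:lblast}
Let $I$ be an infinite set of positive integers. All limits below are taken
along $I$.
\begin{enumerate}
\item[(i)] Suppose $k\tau_k\to\infty$, and let $T_k\in(0,1]$ satisfy
$T_k=o(k^{3/2}\tau_k^2)$. There are an instance with $n=4$, $m=2$ and an exact
run such that, for infinitely many $k\in I$,
\[
f(x_k)-f^*=T_k,\qquad\dK(h(x_k))=\frac{8T_k}{\rho k\tau_k}.
\]
\item[(ii)] Suppose $\sqrt k\,\tau_k\to\infty$. There are a stable instance and
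an exact run such that $f(x_k)-f^*=1$ and $f(\bar x_k)-f^*\ge\frac12$ for
infinitely many $k$.
\end{enumerate}
\end{proposition}
\begin{proof}
{\bf The instance.} Put $r(k)=\rho k\tau_k/8$. In case (ii), put $T_k=1$ and
$c(k)=\sqrt k$. In case (i), let $c(k)$ be the geometric mean of $k\tau_k$ and
$1+T_k/(\sqrt k\tau_k)$. The second of these numbers is $o(k\tau_k)$, so
$T_k/c(k)=o(\sqrt k\tau_k)$ in case (i). In both cases $c(k)\to\infty$ and
$c(k)/r(k)\to0$.

Choose $k_1<k_2<\cdots$ in $I$ successively, and write $r_j=r(k_j)$,
$c_j=c(k_j)$ and $t_j=T_{k_j}$. By taking each $k_j$ large, we ensure that
\begin{equation}\label{eq:sparse}
c_1^2\ge6\rho,\qquad c_j\le r_j,\qquad c_{j+1}\ge3c_j,\qquad
\frac{c_{j+1}}{r_{j+1}}\le\frac{c_j}{2r_j}.
\end{equation}
A few more requirements on $k_j$ appear below. Each holds once $k_j$ is large
enough given $k_{j-1}$. Set $k_0=-1$ and $Q_0=0$, and for $j\ge1$ define
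\[
w_j=t_j\Big(\frac1{r_j},-\frac1{c_j}\Big),\qquad Q_j=(r_j,2c_j),\qquad
P_j=Q_j-\rho w_j,\qquad z_j=(w_j,1,t_j)\in\R^4.
\]
Let $X$ be the closed convex hull of $\{0,z_1,z_2,\ldots\}$, which is compact.
For $x=(y,s,t)\in\R^2\times\R\times\R$ and
$\theta=(b,\delta)\in\R^2\times\R$ with $\|\theta\|\le\tau_0$, let
\[
f(x;\theta)=t,\qquad h(x;\theta)=y+b+(\delta s,0).
\]
Assumption~\ref{as:1} holds with $x^*=0$ and $\lambda^*=0$.

Suppose that $\hat x\in X$, that
$\lambda^+\triangleq\lambda+\rho h(\hat x;\theta)\ge0$, and that $\hat x$
minimizes the Lagrangian $f+(\lambda^+)^\top h(\cdot;\theta)$ over $X$. This
Lagrangian and the convex function $\Lr(\cdot,\lambda;\theta)$ have the same
gradient at $\hat x$. So $(\hat x,\lambda^+)$ is an exact step from $\lambda$.
For a multiplier $\mu$, the Lagrangian at $z_l$ minus the Lagrangian at $0$
equals
\[
W_l(\mu)+\delta[\mu]_1,\qquad\mbox{where }W_l(\mu)\triangleq t_l+w_l^\top\mu.
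\]
We have $W_l(Q_0)=t_l$, and $W_l(Q_j)=t_l(1+r_j/r_l-2c_j/c_l)$ for $j\ge1$. By
\eqref{eq:sparse}, $W_l(Q_j)\ge t_l$ for $l<j$ and $W_l(Q_j)\ge t_l/3$ for
$l>j$. Also $\rho w_l^\top w_j\le2\rho t_l/c_1^2\le t_l/3$. Therefore
\begin{equation}\label{eq:walls}
W_j(Q_j)=0,\qquad W_l(Q_j)\ge0\ \mbox{ and }\ W_l(P_j)\ge0\quad\mbox{for }l\ne j.
\end{equation}
In particular, $z_j$ minimizes the Lagrangian at $Q_j$ whenever $\delta=0$.

\noindent{\bf Proof of (i).} Assume inductively that
$\lambda_{k_{j-1}+1}=Q_{j-1}$. Write $\tau=\tau_{k_j}$ and
$n_j=k_j-k_{j-1}-1$. Take $k_j$ so large that
\[
n_j\ge k_j/2,\qquad\|P_j-Q_{j-1}\|\le2r_j,\qquad t_j/c_j\le\sqrt{k_j}\,\tau/8.
\]
For $k_{j-1}<i<k_j$, set
\[
x_i=0,\qquad\theta_i=\Big(\frac{P_j-Q_{j-1}}{\rho n_j},\ \frac\tau2\Big).
\]
The first block has norm at most $\tau/2$, so $\|\theta_i\|\le\tau\le\tau_i$.
By \eqref{eq:sparse}, $[P_j]_1\ge r_j/2$ and $P_j\ge0$. The multiplier thus
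moves within $\R^2_+$ along the segment from $Q_{j-1}$ to $\lambda_{k_j}=P_j$.
These steps are exact provided that $W_l(\mu)+\frac\tau2[\mu]_1\ge0$ at both
endpoints, for all $l$. By \eqref{eq:walls}, only the case $l=j$, $\mu=P_j$
remains, and there
\[
W_j(P_j)+\frac\tau2[P_j]_1\ge-\rho\|w_j\|^2+\frac{\tau r_j}4
\ge-\frac{2\rho t_j^2}{c_j^2}+\frac{\rho k_j\tau^2}{32}\ge0.
\]
At $i=k_j$, set $\theta_i=\theta^*=0$ and $x_i=z_j$. The new multiplier is
$P_j+\rho w_j=Q_j$, so this step is exact and the induction continues. Finally,
$f(z_j)=t_j$ and $\dK(h(z_j))=t_j/r_j$.

\noindent{\bf Proof of (ii).} Restrict $\Theta$ to $\delta=0$. The Lagrangian
minimizers then do not depend on $\theta$, so the instance is stable. Let
$m_j=\lceil k_j/2\rceil$ and $n_j=m_j-k_{j-1}-1$. Take $k_j$ so large that
$n_j\ge k_j/4$, $\|Q_j-Q_{j-1}\|\le2r_j$ and
$\|w_j\|\le\sqrt{2/k_j}\le\tau_{k_j}$. For $k_{j-1}<i<m_j$, use $x_i=0$ and
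$b=(Q_j-Q_{j-1})/(\rho n_j)$, which moves the multiplier from $Q_{j-1}$ to $Q_j$.
For $m_j\le i\le k_j$, use $x_i=z_j$ and $b=-w_j$, which keeps it at $Q_j$. In
both phases $\|\theta_i\|\le\tau_{k_j}\le\tau_i$, and the steps are exact by
\eqref{eq:walls}. At least half of $x_0,\ldots,x_{k_j}$, including $x_{k_j}$,
equal $z_j$. The claim follows since $f(z_j)=1$ and $f$ is linear and
nonnegative on $X$.
\end{proof}

Let $\tau_k=(k+1)^{-p}$ with $\frac34\le p<1$. Part (i) applies to
$T_k=\eta_kk^{3/2-2p}$ for any $\eta_k\in(0,1]$ with $\eta_k\to0$. So the bound
$o(k^{3/2-2p})$ in \eqref{eq:rates} cannot be replaced by any faster rate valid
for all instances, and the infeasibility exponent $\frac12-p$ is sharp as well.

We can now state the main result. Call an instance {\it compact} if it
satisfies Assumption~\ref{as:1}, $X$ is compact, and $f(\cdot;\theta^*)$ and
$h(\cdot;\theta^*)$ are continuous on $X$.

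\begin{theorem}[{\bf Exact learning thresholds}]\label{thm:main}
Fix $\rho>0$ and a positive nonincreasing sequence $\tau_k\to0$.
\begin{enumerate}
\item[(i)] Let $\alpha_k\to0$. Then $d_{\mathcal X^*}(\bar x_k)\to0$ for every
run on every compact instance if and only if $\tau_k=o(k^{-1/2})$.
\item[(ii)] Let $\alpha_k=\Oh(k^{-1/2})$. Then $d_{\mathcal X^*}(x_k)\to0$ for
every run on every compact instance if and only if $\tau_k=\Oh(k^{-3/4})$.
\end{enumerate}
Both conditions remain necessary for exact runs on instances with an affine
objective and at most two affine inequality constraints.
\end{theorem}
\begin{proof}
On a compact instance, a sequence in $X$ approaches $\mathcal X^*$ exactly when
its infeasibility and its objective error both tend to zero.

(i) If $\tau_k=o(k^{-1/2})$, then $S_k=o(\sqrt k)$ and $A_k=o(k)$. Hence
$E_k\le R_k^2=o(k)$, and Theorem~\ref{thm:avg} applies. Otherwise, there is
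$\gamma>0$ with $\rho(k+1)\tau_k^2\ge2\gamma$ for infinitely many $k$.
Proposition~\ref{prop:lbavg} with $\theta_i=\tau_i$, $a=0$ and $\delta=\tau_k$
gives $\bar x_k\le\frac12$ for all these $k$.

(ii) Sufficiency is \eqref{eq:rates} with $p=\frac34$. If
$\tau_k\ne\Oh(k^{-3/4})$, then $k^{3/4}\tau_k\to\infty$ along some infinite set
$I$. Proposition~\ref{prop:lblast}(i) with $T_k=1$ then gives $f(x_k)-f^*=1$
infinitely often.
\end{proof}

\noindent{\bf Remark 3:} Failure does not require adversarial estimates. In the
instance of Proposition~\ref{prop:lbavg}, solve the subproblems exactly and let
$\theta_k$ be the sample mean of independent uniform signs
$\xi_0,\ldots,\xi_k$. Fix $\eta\in(0,1)$ and $M>0$. Let $B_k$ be the event that
$\xi_0+\cdots+\xi_i>M\sqrt{k+1}$ for all $\eta k\le i\le k$. By Donsker's
theorem, $\liminf_k\mathbb P(B_k)>0$. So $B_k$ occurs infinitely often with
positive probability, and hence almost surely by the Hewitt--Savage zero--one
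law. On $B_k$, Proposition~\ref{prop:lbavg} with $\delta=M/\sqrt{k+1}$ gives
$\bar x_k\le\eta+\frac1{k+1}+\frac\gamma{\rho M^2}$. It follows that
$\liminf_k\bar x_k=0$ almost surely, although $\mathcal X^*=\{1\}$.

\section{Conclusion}\label{sec:con}
We have analyzed the misspecified AL scheme with constant penalty under
arbitrary learning errors and subproblem tolerances. There are two main
outcomes: (i) rate statements for averaged and last iterates that need neither
summable errors nor stability of the Lagrangian minimizers; (ii) the necessary
and sufficient learning rates $o(k^{-1/2})$ and $\Oh(k^{-3/4})$ for their
convergence. All rates count outer iterations, and we do not claim that the
conditions on $\{\alpha_k\}$ are necessary. On stable instances the critical
exponent is $1/2$ for both sequences, but the behavior when $\tau_k$ has
exactly the order $k^{-1/2}$ remains open.

\end{document}
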